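# Testing Independence on MDL-Optimal Histograms: The Cut Point Search Adds $n^{1/3}$ Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independence of continuous variables can be tested by learning an adaptive histogram and applying a chi-squared test to the resulting table. If the histogram is selected by minimum description length (MDL), every cut point is paid for in the score, and one may hope that the test stays calibrated. We show that it does not. Consider $n$ samples of two independent variables on $[0,1]$ with smooth, positive, non-uniform densities, and $n^\gamma$ candidate cut points per axis. For $1/4<\gamma<1/2$, the probability of a false rejection tends to one. For densities with non-vanishing derivative, we show that the exponent $1/4$ is sharp, and that for $1/3\le\gamma<1/2$ the statistic exceeds its nominal degrees of freedom by exactly the order $n^{1/3}$, with no logarithmic factor. The failure persists when conditioning on a discrete variable.

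## 1 Introduction

Constraint-based causal discovery needs independence tests that work across data types. Discretization is an attractive route, since it reduces every test to a contingency table. Marx, Yang and van Leeuwen [12] learn one joint histogram by MDL and compare its plug-in (conditional) mutual information with a chi-squared quantile. This test, called $I_{\mathcal X^2}$, performs best in their causal discovery experiment. Cut points are selected from a grid of $K_{\text{init}}$ equal bins per axis, and they regard $K_{\text{init}}\in o(\sqrt n)$ as a safe range.

The quantile uses the degrees of freedom of a fixed table, although the table was fitted to the same data. We ask *how many degrees of freedom the MDL search adds*. There are reasons to expect a negligible number. The score targets the density, so under independence the cuts are driven mainly by the marginals. Moreover, for a fixed number of cells, data-dependent boundaries that converge do not change the limit law of chi-squared statistics [14, 17].

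We find that the number is far from negligible. MDL selects about $(n/\log n)^{1/4}$ bins per axis, which is also the order of the standard deviation of the reference distribution. With $K_{\text{init}}=n^\gamma$ and $1/4<\gamma<1/2$, the search shifts the statistic by at least a constant times $\min\{K_{\text{init}},n^{1/3}\}$. This exceeds that standard deviation, and even the entire code length of the cut points. For densities with non-vanishing derivative, we prove a matching upper bound when $\gamma\ge1/3$, and asymptotic validity when $\gamma<1/4$. In the valid regime MDL keeps every candidate cut, so the histogram is not adaptive at all.

We define the test in Sec. 2. In Sec. 3 we determine the shape of the optimal histogram and approximate its score. In Sec. 4 we quantify the gain from searching over cut points, which yields the main theorems in Sec. 5. Related work is discussed in Sec. 6, and all proofs are in the Supplementary Material.

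## 2 Independence Testing with Adaptive Histograms

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. with density $f_1(x)f_2(y)$ on $[0,1]^2$. Throughout we assume

**(A)** $f_1,f_2\in C^3[0,1]$ are strictly positive, and neither is constant.

For the converse results we add

**(M)** $f_1'$ and $f_2'$ have no zero in $[0,1]$.

Truncated exponential densities satisfy both conditions, and truncated Gaussians satisfy (A).

### 2.1 The MDL-Optimal Histogram

Fix $0<\gamma<1/2$ and put $m=K_{\text{init}}=\lceil n^\gamma\rceil$. A *grid* $a=(A,B)$ consists of two partitions of $[0,1]$ into intervals, called bins, with endpoints in the lattice $m^{-1}\mathbb Z$. We anchor this lattice at the support, whereas [12] uses the sample range.

We write $|A|$ for the number of bins, $|I|$ for the length of a bin, and $K=|A||B|$. With cell counts $N_{IJ}$, the log-likelihood and the penalty are
$$\ell_a=\sum_{I\in A,\,J\in B}N_{IJ}\log\frac{N_{IJ}}{n|I||J|},$$
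$$\mathrm{pen}_a=\log R(n,K)+\log\binom{m-1}{|A|-1}+\log\binom{m-1}{|B|-1}.$$
Here $R(n,K)$ is the normalizing sum of the multinomial normalized maximum likelihood code, and logarithms are natural. The MDL-optimal grid $\hat a=(\hat A,\hat B)$ is any maximizer of
$$S_a=\ell_a-\mathrm{pen}_a-\sum_i\log\big(f_1(X_i)f_2(Y_i)\big).$$
The last term does not depend on $a$ and only centres the score.

### 2.2 The Chi-Squared Test

Let $G_a$ be $2n$ times the plug-in mutual information of the table, and let $\nu_a=(|A|-1)(|B|-1)$. The test $I_{\mathcal X^2}$ rejects independence if $\hat G=G_{\hat a}$ exceeds the $(1-\alpha)$-quantile of the chi-squared law with $\hat\nu=\nu_{\hat a}$ degrees of freedom.

We use the scales
$$k=(n/\log n)^{1/4},\qquad h=1/k,\qquad \mu=\min\{m,n^{1/3}\},$$
so that $nh^4=\log n$. Positive constants $c,C$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $f_1,f_2,\gamma$ and may change between occurrences. All statements are for large $n$, and "w.h.p." means with probability tending to one.

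## 3 MDL-Optimal Histograms under Independence

In Secs. 3 and 4 we assume $1/4<\gamma<1/2$ unless stated otherwise.

### 3.1 Components of the Score

Let $f_A$ be the step function obtained by averaging $f_1$ over each bin of $A$. Put $\psi_A=\log(f_A/f_1)$ and $\kappa_A=-\int\psi_Af_1$. Define $\psi_B,\kappa_B$ in the same way from $f_2$.

Let $\xi_1,\xi_2$ be white noises on $L^2(f_1)$ and $L^2(f_2)$. Let $P_A$ be the orthogonal projection in $L^2(f_1)$ onto the mean-zero step functions of $A$, and define $P_B$ likewise. Then $Q_a=P_A\otimes P_B$ is a projection of rank $\nu_a$. It acts on the $(m-1)^2$-dimensional space spanned by products of mean-zero lattice step functions. Let $g$ be a standard Gaussian vector in that space, with $\xi_1,\xi_2,g$ independent. We define
$$\begin{aligned}
D_a&=-n\kappa_A-n\kappa_B+\nu_a/2-\mathrm{pen}_a&&\text{(deterministic part)},\\
W_a&=\sqrt n\,\big(\xi_1(\psi_A)+\xi_2(\psi_B)\big)&&\text{(marginal noise)},\\
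T_a&=\tfrac12\big(|Q_ag|^2-\nu_a\big)&&\text{(interaction noise)}.
\end{aligned}$$
To handle densities with critical points, we fix a closed interval $U$ of positive length on which $f_1'\neq0$. We split $W=V+W'$, where $V_a=\sqrt n\,\xi_1(1_U\psi_A)$. The processes $V,W',T$ are independent.

### 3.2 Size and Shape of the Bins

We call a grid *$\Lambda$-regular* if every bin has length at least $h/\Lambda$ and the corresponding marginal density oscillates by at most $\Lambda h$ on it. Since the densities are not constant, such a grid has $\asymp k$ bins per axis.

**Lemma 3.1.** *There is a constant $\Lambda$ such that w.h.p. every maximizer, over all grids, of $S$, of $D$, or of $D+W'$ is $\Lambda$-regular.*

Let $\mathcal R$ be the set of $2\Lambda$-regular grids, so that $\log|\mathcal R|\le Ck\log n$. For grids in $\mathcal R$, the bins of $A$ that meet $U$ have length $\asymp h$. Under (M), all bins do.

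### 3.3 Gaussian Approximation

**Lemma 3.2.** *The sample and $(\xi_1,\xi_2,g)$ can be coupled so that w.h.p. the following hold.*

*(i) For $w\ge n^{-1/3}$, every grid whose bins have length at least $w$ satisfies*
$$|G_a-\nu_a-2T_a|\le Cw^{-3}n^{-1/2}\log^{5/2}n.$$
*This part holds for all $0<\gamma<1/2$.*

*(ii) For all $a\in\mathcal R$, both $|G_a-\nu_a-2T_a|$ and $|S_a-D_a-W_a-T_a|$ are at most $Ck\log^2n$.*

## 4 The Gain from Searching over Cut Points

It remains to understand $T$ at the maximizer of $D+W+T$. To this end, we vary the strength of each noise and define
$$M(\tau)=\max_{\mathcal R}(D+W+\tau T),$$
$$\Phi(\sigma)=\mathbb E\max_{\mathcal R}(D+\sigma W),\qquad \Phi_U(\sigma)=\mathbb E\max_{\mathcal R}(D+W'+\sigma V).$$

### 4.1 Comparing the Two Noises

Our key observation is that the two noises induce the same geometry on grids, up to a factor $\log n$. Let $d^2(a,b)=\|Q_a-Q_b\|_F^2=2\,\mathrm{Var}(T_a-T_b)$.

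**Lemma 4.1.** *For $a,b\in\mathcal R$ we have $\mathbb E(V_a-V_b)^2\le C\,d^2(a,b)\log n$. Under (M), we also have $\mathbb E(W_a-W_b)^2\ge c\,d^2(a,b)\log n$.*

Adding $T$ to the score therefore acts like increasing the variance of the marginal noise by a fraction of order $1/\log n$.

**Lemma 4.2.** *We have*
$$\mathbb EM(1)-\mathbb EM(0)\ge\frac{c}{\log n}\big(\Phi_U(1)-\Phi_U(0)\big)-Ck\log n,$$
*and under (M),*
$$\mathbb EM(2)-\mathbb EM(1)\le\frac{C}{\log n}\big(\Phi(2)-\Phi(0)\big)+Ck\log n.$$

### 4.2 The Gain from Marginal Noise

Cut points can exploit noise individually, but also by moving together in blocks. The next two lemmas show that each of logarithmically many block lengths contributes to the gain.

**Lemma 4.3.** $\Phi_U(1)-\Phi_U(0)\ge c\,\mu\log n$.

**Lemma 4.4.** *Under (M) and for $\gamma\ge1/3$, we have $\Phi(2)-\Phi(0)\le Cn^{1/3}\log n$.*

## 5 The Level of the Test

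We can now state our main results.

**Theorem 5.1.** *Assume (A) and $1/4<\gamma<1/2$. Then w.h.p. $|\hat A|\asymp|\hat B|\asymp(n/\log n)^{1/4}$ and*
$$\hat G-\hat\nu\ge c\min\{m,n^{1/3}\}.$$
*Consequently, for every $\alpha\in(0,1)$, the test $I_{\mathcal X^2}$ rejects the true null hypothesis with probability tending to one.*

**Theorem 5.2.** *Assume (A) and (M).*

*(i) If $1/3\le\gamma<1/2$, then w.h.p. $\;cn^{1/3}\le\hat G-\hat\nu\le Cn^{1/3}$.*

*(ii) If $0<\gamma<1/4$, then w.h.p. $\hat a$ uses every candidate cut, and the rejection probability tends to $\alpha$.*

Informally, no logarithm appears in (i) because two logarithms cancel. The search gains $n^{1/3}\log n$ from the marginal noise, where the logarithm counts block lengths. The interaction noise receives a share $1/\log n$ of this gain, where the logarithm comes from the MDL penalty.

Part (i) also determines the correction that the test needs. Consider rejecting when $\hat G>\hat\nu+t_n$. The false rejection probability tends to zero if $t_n/n^{1/3}\to\infty$, and to one if $t_n/n^{1/3}\to0$. Thus it does not suffice to add a degree of freedom per cut, nor any constant multiple of the code length of the cuts, which is $O(k\log n)$.

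The failure carries over to conditional tests, even when the conditioning variable needs no discretization.

**Corollary 5.3.** *Let $Z$ take $s<\infty$ values with positive probability, each with its own bin. Let $X\perp\!\!\!\perp Y\mid Z$, with conditional densities satisfying (A) for every value of $Z$. Then Theorem 5.1 holds with $K=s|A||B|$, $\nu=s(|A|-1)(|B|-1)$, and $G$ equal to $2n$ times the plug-in conditional mutual information. The constants may depend on the law of $(X,Y,Z)$.*

The second test of [12], $I_{\mathrm{SC}}$, does not share this failure. In the setting of Theorem 5.1, it compares $\hat G/2$ with $\log R(n,K)-\log R(n,|\hat A|)-\log R(n,|\hat B|)$. By (S.1) below this threshold is w.h.p. at least $ck^2\log n$, while $\hat G\le Ck^2$ by (S.6).

## 6 Related Work

For a fixed number of cells with converging random boundaries, chi-squared statistics have the same limit as with deterministic boundaries [14, 17]. In contrast, choosing a cut to maximize the statistic itself inflates it [13]. Salahub and Oldford [18] retain a chi-squared approximation by choosing bins at random. The idea that model search costs degrees of freedom is developed for regression by Tibshirani [19]. We are not aware of an earlier determination of this cost for a growing table selected by penalized likelihood.

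Recent analyses of binned conditional independence tests [4, 7] control the confounding left within bins of $Z$. The effect found here is different, as it occurs without any conditioning variable.

Asymptotics for code-length selection of one-dimensional equal-width histograms are given by Yu and Speed [21]. Variable-width MDL histograms are due to Kontkanen and Myllymäki [10]. For their multi-dimensional version, the growth of the number of bins was studied by simulation in [12]. Lemma 3.1 gives its exact order in our setting.

Our proofs borrow several ideas. The scale $n^{-1/3}$ for a single cut is an instance of cube root asymptotics [8]. Lemma 4.2 uses the soft-maximum proof of the Sudakov–Fernique inequality [3], which Nourdin, Peccati and Viens [15] extended to non-Gaussian functionals. The cut points behave like an elastic curve in a Brownian potential, whose logarithmic energy was analysed by Otto, Palmieri and Wagner [16]; see also [5]. The multiscale arguments for Lemmas 4.3 and 4.4 adapt ideas from that work, from Ding and Wirth [6], and from Leighton and Shor [11]. We prove both lemmas in full, because the histogram score is not exactly of that form.

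## 7 Conclusion

We showed that the chi-squared test on an MDL-optimal histogram asymptotically always rejects a true independence when $1/4<\gamma<1/2$. Under (M), the exponent $1/4$ is sharp, and on fine candidate grids the search adds exactly the order $n^{1/3}$ to the statistic.

Our results concern the exact MDL optimum and do not cover the greedy algorithm of [12]. They also do not contradict the experiments there, which use $K_{\text{init}}=20\log n$. Since the standardized shift grows only like $n^{1/12}(\log n)^{1/4}$, it may be hard to notice at moderate sample sizes. A matching upper bound for $1/4<\gamma<1/3$, the boundary case $\gamma=1/4$, and continuous conditioning variables remain open.

# Supplementary Material

We first collect the tools we use and then give the proofs in order. For arguments on one axis, we write $f$ for its density, $p_I=\int_If$, and $\bar f_I=p_I/|I|$.

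## S.1 Preliminaries

We rely on three published results.

**Regret recurrence [9].** For $K\ge1$, we have $R(n,K+2)=R(n,K+1)+\frac nKR(n,K)$. Together with $1=R(n,1)\le R(n,2)\le n+1$, this gives, for $0\le j<K\le n$,
$$\lfloor j/2\rfloor\log(n/K)\le\log R(n,K)-\log R(n,K-j)\le j\log(n+1).\tag{S.1}$$
In addition, adding or removing a cut changes the binomial terms of the penalty by at most $\log m$.

**Multinomial divergence [1, Theorem I.3].** If $\hat p$ is the empirical law of $N$ draws from a law $p$ on $K$ points, then for $0\le\lambda<1$,
$$\mathbb E\,e^{\lambda N\,\mathrm{KL}(\hat p\|p)}\le(1-\lambda)^{-(K-1)}.\tag{S.2}$$

**Bivariate strong approximation [20, 2].** Let $P$ be the law of $(X,Y)$, and let $N_\Omega$ count the sample points in $\Omega$. The sample can be coupled with a $P$-Brownian bridge $\mathbb B$ so that w.h.p., for all axis-parallel rectangles $\Omega$,
$$|N_\Omega-nP(\Omega)-\sqrt n\,\mathbb B(1_\Omega)|\le C\log^2n.\tag{S.3}$$
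The cited theorem concerns the uniform law on the square. It applies here after transforming each coordinate by its distribution function.

We also need some elementary facts. Since $m^2\log n=o(n)$, Bernstein's inequality and a union bound give w.h.p., for all lattice rectangles,
$$|N_\Omega-nP(\Omega)|\le C\sqrt{nP(\Omega)\log n}.\tag{S.4}$$

The average $\bar f_I$ is Lipschitz in the endpoints of $I$. For overlapping intervals, this gives $|\log\bar f_I-\log\bar f_J|\le C|I\triangle J|$.

Let $\beta(e)=(1+e)\log(1+e)-e$. The function $\beta(e)/e^2$ is smooth and positive on $(-1,\infty)$ and equals $1/2$ at zero. In particular, $\kappa_A\asymp\int\psi_A^2f$. A bin $I=[t,t+w]$ contributes $w\bar f_I\int_0^1\beta(e(x))\,dx$ to $\kappa_A$, where
$$e(x)=\frac{w}{\bar f_I}\int_0^1\!\int_y^xf'(t+wz)\,dz\,dy.$$
As $f\in C^3$, this contribution equals
$$w^3\,\Theta(t,w),\qquad\text{with }\Theta\in C^2\text{ and }\Theta(t,0)=\frac{f'(t)^2}{24f(t)}.\tag{S.5}$$

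## S.2 Proofs

### S.2.1 Proof of Lemma 3.1

Write each of the three objectives as
$$F=F_1(A)+F_2(B)+F_{12}(A,B)-\mathrm{pen},$$
where $F_{12}=G/2$ for $S$, and $F_{12}=\nu/2$ otherwise. In both cases, refining the grid cannot decrease $F_{12}$.

For a split of a bin $I$ into two or three lattice intervals $I_j$, let $\Delta=n\sum_j|I_j|(\bar f_{I_j}-\bar f_I)^2$. Put $\lambda=2\gamma<1$. We claim that w.h.p. the following hold for all grids, and also with the axes exchanged.

- **(P1)** A split increases $F_1$ by an amount between $c\Delta-C\log n$ and $C\Delta+C\log n$.
- **(P2)** $F+\mathrm{pen}\le CK+C(|A|+|B|)\log n$. Moreover, $\max F\ge-Ck^2\log n$.
- **(P3)** Merging two adjacent bins of $A$ decreases $F_{12}$ by at most $\lambda^{-1}|B|\log(em/|B|)+C(|B|+\log n)$.

*Proof of (P1).* Let $\hat f_I=N_I/(n|I|)$, where $N_I$ is the marginal count. By (S.4), these values are bounded above and away from zero, and $n|I|(\hat f_I-\bar f_I)^2\le C\log n$. For $S$, the increase is
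$$n\sum_j|I_j|\,\hat f_I\,\beta(\hat f_{I_j}/\hat f_I-1)\asymp n\sum_j|I_j|(\hat f_{I_j}-\hat f_I)^2,$$
which proves the claim. For $D$, the same formula with $\bar f$ gives an increase $\asymp\Delta$. Each of the $O(m^4)$ splits changes $W'$ by a centred Gaussian of variance at most $C\Delta$, hence w.h.p. by at most $C\sqrt{\Delta\log n}$. This covers $D+W'$.

*Proof of (P2).* Put $x_a=(|A|+|B|)\log n$, so that $\sum_ae^{-x_a}\to0$. With empirical and true cell probabilities $\hat p_a$ and $p_a$,
$$S_a+\mathrm{pen}_a=n\,\mathrm{KL}(\hat p_a\|p_a)+\sum_i\big(\psi_A(X_i)+\psi_B(Y_i)\big).$$
The exponential of the last sum has mean one, so w.h.p. that sum is at most $x_a$ for all $a$. By (S.2) with parameter $1/2$, w.h.p. for all $a$,
$$G_a/2\le n\,\mathrm{KL}(\hat p_a\|p_a)\le CK+2x_a.\tag{S.6}$$
For $D$ the upper bound is immediate. For $D+W'$, we have $\mathrm{Var}\,W'_a\le Cn(\kappa_A+\kappa_B)$, so w.h.p. $W'_a\le n(\kappa_A+\kappa_B)+Cx_a$ for all $a$.

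For the lower bound, take a fixed grid with $\lceil k\rceil$ nearly equal bins per axis. Its penalty is $O(k^2\log n)$. The quantity $n(\kappa_A+\kappa_B)$ and the variances of the sum above and of $W'_a$ are all $O(nh^2)=O(k^2\log n)$. Chebyshev's inequality finishes the proof.

*Proof of (P3).* Only $S$ needs an argument. Let $\hat q_I,\hat q_{I'}$ be the empirical laws on $B$ in two adjacent rows, and let $\hat q$ be their pooled law. The decrease equals
$$N_I\,\mathrm{KL}(\hat q_I\|\hat q)+N_{I'}\,\mathrm{KL}(\hat q_{I'}\|\hat q).$$
Replacing $\hat q$ by the true law on $B$ can only increase this expression. Given the $X_i$, the two rows are independent multinomials. By (S.2), with $b=|B|$, the decrease exceeds
$$\lambda^{-1}\Big(b\log\frac{em}b+2b\log\frac1{1-\lambda}+3\log n\Big)$$
with probability at most $(em/b)^{-b}n^{-3}$. There are at most $(em/b)^b$ partitions with $b$ bins, $m$ values of $b$, and $(m+1)^3$ pairs of adjacent intervals. A union bound proves (P3).

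Now let $(A,B)$ maximize $F$, and assume (P1)–(P3).

*Step 1: splitting.* For $I\in A$, let $\omega=\sup_I|f-\bar f_I|\le C|I|$. If $\omega\ge C/m$, Lipschitz continuity provides a lattice subinterval of length at least $c\omega$ on which $f-\bar f_I$ has constant sign and modulus at least $\omega/2$. Cutting it out gives $\Delta\ge cn\omega^3$ and increases the penalty by at most $C|B|\log n$. Optimality therefore implies
$$\operatorname{osc}_If\le C(|B|h^4)^{1/3}+C/m.\tag{S.7}$$
The oscillations sum to at least $\operatorname{osc}_{[0,1]}f>0$. Since $|B|\le\sqrt n$, we obtain $|A|\ge cn^{1/7}$, and likewise $|B|\ge cn^{1/7}$.

*Step 2: counting.* It follows that $(|A|+|B|)\log n=o(K)$. By (S.1) and $K\le m^2$, we have $\mathrm{pen}\ge cK\log n$. Hence (P2) gives $K\le Ck^2$.

Summing (S.7) shows that $|A|\ge cm$ or $|A|^2K\ge ck^4$. In either case $|A|\ge ck$, and the same holds for $B$. Thus $|A|\asymp|B|\asymp k$, and (S.7) bounds every oscillation by $Ch$.

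*Step 3: merging.* Merge $I\in A$ with a neighbour. By (P1), $F_1$ decreases by at most $Cn|I|h^2+C\log n$. By (P3), $F_{12}$ decreases by at most
$$\big((\gamma-\tfrac14)/\lambda+o(1)\big)|B|\log n.$$
By (S.1), the penalty decreases by at least $(\frac14-o(1))|B|\log n$. Since $\gamma<1/2$, we have $(\gamma-\frac14)/\lambda<\frac14$. Optimality forces $n|I|h^2\ge ck\log n$, that is, $|I|\ge ch$. The same argument applies to $B$. ∎

### S.2.2 Proof of Lemma 3.2

Take the coupling (S.3). Functions of $x$, functions of $y$, and products of mean-zero functions are mutually uncorrelated under $P$. The restrictions of $\mathbb B$ to these three spaces are therefore independent. We obtain $g$ from the third restriction. We set $\xi_j(\varphi)=\mathbb B(\varphi)+\zeta_j\int\varphi f_j$, with additional independent standard normals $\zeta_1,\zeta_2$.

(i) Consider a cell, row or column $\Omega$. Its probability is $p\ge cw^2$. By (S.4), $z=(N_\Omega-np)/\sqrt{np}$ is $O(\sqrt{\log n})$. Taylor's formula and (S.3) give
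$$np\,\beta\big(z/\sqrt{np}\big)=\frac{\mathbb B(1_\Omega)^2}{2p}+O\Big(\frac{\log^{5/2}n}{w\sqrt n}\Big).$$
Because $P$ is a product measure,
$$G_a/2=n\,\mathrm{KL}(\hat p_a\|p_a)-n\,\mathrm{KL}(\hat p_A\|p_A)-n\,\mathrm{KL}(\hat p_B\|p_B).$$
The three terms are sums of $np\,\beta(z/\sqrt{np})$ over cells, rows and columns, with $O(w^{-2})$ summands in total. Decomposing the step functions of the grid orthogonally shows that the Gaussian terms combine to $|Q_ag|^2/2$. This proves (i).

(ii) Taking $w=h/(2\Lambda)$ gives the first bound. The two marginal divergence terms above are $O(k\log n)$ by (S.4). The total variation of $\psi_A$ is at most twice that of $\log f_1$, so integration by parts in (S.3) gives
$$\sum_i\psi_A(X_i)=-n\kappa_A+\sqrt n\,\mathbb B(\psi_A)+O(\log^2n).$$
Replacing $\mathbb B$ by $\xi_1$ costs $\sqrt n\,\kappa_A|\zeta_1|\le C|\zeta_1|\sqrt{\log n}$. The same holds for $B$. Substituting into the formula for $S_a+\mathrm{pen}_a$ in S.2.1 proves the second bound. ∎

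### S.2.3 Proof of Lemma 4.1

Let $a=(A,B)$ and $b=(A',B')$. Including the constants in both projections does not change their difference. Computing traces with normalized indicators gives
$$\delta(A,A'):=\|P_A-P_{A'}\|_F^2=|A|+|A'|-2\sum_{I,J}\frac{p_{I\cap J}^2}{p_Ip_J}=\sum_{I,J}\frac{p_{I\cap J}\,p_{I\triangle J}}{p_Ip_J},$$
where $I\in A$ and $J\in A'$. We claim that
$$d^2(a,b)\asymp k\big(\delta(A,A')+\delta(B,B')\big).\tag{S.8}$$
The upper bound follows from the triangle inequality. For the lower bound, let $r,r',s,s'$ be the ranks of $P_A,P_{A'},P_B,P_{B'}$. Since $0\le\operatorname{tr}(P_BP_{B'})\le\min(s,s')$,
$$d^2(a,b)=rs+r's'-2\operatorname{tr}(P_AP_{A'})\operatorname{tr}(P_BP_{B'})\ge\min(s,s')\,\delta(A,A').$$
Exchanging the axes completes (S.8).

Bins meeting $U$ have length at most $Ch$. Hence
$$\mathbb E(V_a-V_b)^2\le Cn\sum_{I,J}|I\cap J\cap U|\,|I\triangle J|^2\le Cnh^3\,\delta(A,A').$$
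As $nh^3=k\log n$, the first assertion follows.

Under (M), all bins have length $\asymp h$. Call $I\in A$ and $J\in A'$ *close* if their midpoints are within $h/(5\Lambda)$. Each bin has at most one close partner. Let $v$ be the total length of $I\cap J$ over pairs that are not close.

The average $\bar f_I$ equals the value of $f$ at the midpoint up to $O(h^2)$. Thus $|\bar f_I-\bar f_J|\ge ch$ for pairs that are not close, and
$$\int(\psi_A-\psi_{A'})^2f\ge ch^2v.$$
For a close pair, $I\triangle J$ is a union of intersections of pairs that are not close. The lengths $|I\triangle J|$ of close pairs therefore sum to at most $2v$, which yields $\delta(A,A')\le Cv/h$. Consequently,
$$n\int(\psi_A-\psi_{A'})^2f\ge c\,k\log n\cdot\delta(A,A').$$
Adding the bound for the other axis and using (S.8) concludes the proof. ∎

### S.2.4 Proof of Lemma 4.2

For $\sigma\ge0$ and $0\le\tau\le2$, define
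$$\Psi(\sigma,\tau)=\mathbb E\log\sum_{a\in\mathcal R}\exp(D_a+W'_a+\sigma V_a+\tau T_a).$$
This is within $\log|\mathcal R|\le Ck\log n$ of the corresponding expected maximum. Let $w_a$ be the summands normalized to sum to one, and put $\Gamma=\mathbb E\sum_{a,b}w_aw_b\,d^2(a,b)$. Gaussian integration by parts gives
$$\partial_\sigma\Psi=\frac\sigma2\sum_{a,b}\mathbb E[w_aw_b]\,\mathbb E(V_a-V_b)^2.$$
It also gives $\mathbb E[w_aT_a]=\frac12\mathbb E\langle\nabla_gw_a,Q_ag\rangle$, where $\nabla_gw_a=\tau w_a\big(Q_ag-\sum_bw_bQ_bg\big)$. Therefore
$$\partial_\tau\Psi=\frac\tau4\,\mathbb E\sum_{a,b}w_aw_b\,\Upsilon_{ab},\qquad\Upsilon_{ab}=|(Q_a-Q_b)g|^2.$$

The eigenvalues of $(Q_a-Q_b)^2$ lie in $[0,1]$ and sum to $d^2=d^2(a,b)$. Thus $\mathbb Ee^{\Upsilon_{ab}/4}\le e^{d^2/2}$ and $\mathbb Ee^{-\Upsilon_{ab}/2}\le e^{-d^2/4}$. By Jensen's inequality, both $\mathbb E\max_{a,b}(\Upsilon_{ab}-2d^2)$ and $\mathbb E\max_{a,b}(d^2/2-\Upsilon_{ab})$ are at most $8\log|\mathcal R|$. It follows that
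$$\frac\tau8\,\Gamma-Ck\log n\le\partial_\tau\Psi\le\frac\tau2\,\Gamma+Ck\log n.\tag{S.9}$$

*Lower bound.* Lemma 4.1 gives $\partial_\sigma\Psi\le C_1\sigma\Gamma\log n$. Let $\theta=1/(8C_1\log n)$ and follow the path $\sigma^2=1+\theta(1-\tau^2)$ for $0\le\tau\le1$. By (S.9), the derivative of $\Psi$ along this path is at least $-Ck\log n$. Hence
$$\mathbb EM(1)\ge\Phi_U(\sqrt{1+\theta})-Ck\log n.$$
The function $\Phi_U$ is convex, is minimal at zero by Jensen's inequality, and satisfies $\Phi_U(1)=\mathbb EM(0)$. The first claim follows from
$$\Phi_U(\sqrt{1+\theta})-\Phi_U(1)\ge(\sqrt{1+\theta}-1)\big(\Phi_U(1)-\Phi_U(0)\big).$$

*Upper bound.* Redefine $\Psi$ with $(V,W')$ replaced by $(W,0)$. Then (S.9) still holds, and Lemma 4.1 gives $\partial_\sigma\Psi\ge c_1\sigma\Gamma\log n$. Let $\theta=1/(2c_1\log n)$ and follow $\sigma^2=1+\theta(4-\tau^2)$ for $0\le\tau\le2$. The derivative along this path is at most $Ck\log n$. By convexity,
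$$\begin{aligned}\mathbb EM(2)-\mathbb EM(0)&\le\Phi(\sqrt{1+4\theta})-\Phi(1)+Ck\log n\\&\le2\theta\big(\Phi(2)-\Phi(1)\big)+Ck\log n.\end{aligned}$$
Finally, Jensen's inequality gives $\mathbb EM(1)\ge\mathbb EM(0)$ and $\Phi(1)\ge\Phi(0)$. ∎

### S.2.5 Proof of Lemma 4.3

Condition on $\xi_2$ and on $\xi_1$ outside $U$, which fixes $W'$. The conditional expected gain from adding $V$ is always non-negative. By Lemma 3.1, it suffices to bound it below by $c\mu\log n$ when $D+W'$ has a $\Lambda$-regular maximizer $(A,B)$.

After reflecting the axis if necessary, $f'<0$ on $U$. There are $r\asymp k$ consecutive cuts $t_1<\dots<t_r$ of $A$ whose adjacent bins lie in $U$. We will move them by lattice displacements $u_i=o(h)$, giving a partition $A^u$. The resulting grid lies in $\mathcal R$ and has the same penalty, degrees of freedom and value of $W'$. The gain is therefore at least
$$\sqrt n\,\mathbb E\,\xi_1(\varphi)-n\,\mathbb E(\kappa_{A^u}-\kappa_A),\qquad\varphi=\log f_{A^u}-\log f_A.\tag{S.10}$$

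*Scales.* Put $\rho=\lceil mn^{-1/3}\rceil/m$, so that $n^{-1/3}\le\rho\le2/\mu$. Fix $\epsilon>0$ with $\rho\le n^{-1/4-2\epsilon}$. For a constant $C_0\ge1$ to be chosen, let
$$L=\lceil C_0n\rho^3\rceil,\qquad q=\lfloor\epsilon\log_4n\rfloor,\qquad\rho_j=4^j\rho.$$
Then $\rho_q=o(h)$ and $L4^q=o(k)$.

At level $j\in\{1,\dots,q\}$, divide the cuts into consecutive blocks of $3L4^j$ cuts, discarding a remainder. Each block has a displacement profile that vanishes outside it. The profile equals $\rho\lceil i/L\rceil$ at the $i$th cut of the first third, equals $\rho_j$ on the middle third, and is mirrored on the last third. We call the cuts in middle thirds *active*. Each level has at least $r/4$ active cuts.

*Construction.* Process the levels in the order $q,\dots,1$. For each active cut $i$ at level $j$, let $E_{ji}$ be the interval of length $\rho_j$ centred at its current position, and reveal
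$$\eta_{ji}=\xi_1(1_{E_{ji}})/\sqrt{p_{E_{ji}}}.$$
For each block, let $\varepsilon$ be the sign of the sum of $\eta_{ji}$ over its active cuts. Then displace its cuts by $\varepsilon$ times the profile.

An active cut moves to distance $\rho_j$ from the centre of $E_{ji}$. All its later positions and revealed intervals stay within $\sum_{j'<j}\rho_{j'}\le\rho_j/3$ of that point, so they avoid $E_{ji}$. Intervals of different cuts are disjoint, because all displacements are $o(h)$.

Each revealed interval is thus determined by earlier observations and disjoint from all earlier intervals. By induction, the $\eta_{ji}$ are i.i.d. standard normal, and given all of them, $\xi_1$ is centred on the orthogonal complement of the revealed indicators. In particular, the signs are independent and uniform, and
$$\mathbb E[\eta_{ji}\mid\text{all signs}]=\varepsilon\sqrt{2/(\pi L4^j)},$$
where $\varepsilon$ is the sign of the level-$j$ block containing $i$.

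*Noise term.* The function $\varphi$ and all revealed intervals are determined by the signs. Writing $\bar\varphi_{ji}$ for the $f$-weighted mean of $\varphi$ on $E_{ji}$, we obtain
$$\mathbb E\,\xi_1(\varphi)=\sum_j\sum_{i\text{ active}}\sqrt{\frac2{\pi L4^j}}\;\mathbb E\big[\varepsilon\sqrt{p_{E_{ji}}}\,\bar\varphi_{ji}\big].$$
Let $y_i^-$ and $y_i^+$ be the values of $\log f_A$ to the left and right of $t_i$. Then $y_i^--y_i^+\ge ch$. The interval $E_{ji}$ ends up to the left of cut $i$ if $\varepsilon=1$, and to its right otherwise. On this interval, uniformly,
$$\log f_{A^u}=\tfrac12(y_i^-+y_i^+)+\tfrac\varepsilon2(y_i^--y_i^+)+o(h).$$
Since $E_{ji}$ is independent of $\varepsilon$, the first term and the term $-\log f_A$ in $\varphi$ contribute nothing. Each expectation in the sum is thus at least $ch\sqrt{\rho_j}$. Hence
$$\sqrt n\,\mathbb E\,\xi_1(\varphi)\ge c\,q\sqrt{n\rho/L}.$$

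*Deterministic term.* Set $u_0=u_{r+1}=0$. By (S.5) and Taylor's formula, $\kappa_{A^u}-\kappa_A$ is a linear function of $u$ plus a remainder bounded by
$$C\sum_i\big(h(u_{i+1}-u_i)^2+h^3u_i^2\big).$$
The linear part has mean zero. A level-$j$ profile has $2\cdot4^j$ steps of size $\rho$, so independence of the signs gives $\mathbb E\sum_i(u_{i+1}-u_i)^2\le qr\rho^2/L$. Thus
$$n\,\mathbb E(\kappa_{A^u}-\kappa_A)\le Cqn\rho^2/L+C\log n.$$

Altogether, (S.10) is at least
$$\frac q\rho\Big(\frac c{\sqrt{C_0}}-\frac C{C_0}\Big)-C\log n,$$
with $c,C$ independent of $C_0$. For large $C_0$, this is at least a constant times $\mu\log n$. ∎

### S.2.6 Proof of Lemma 4.4

*Step 1: a quadratic bound on $D$.* Let $s(x)=\int_0^x\Theta(t,0)^{1/3}dt$. Under (M), this map is $C^2$ and bi-Lipschitz. Consider a partition with $r$ bins of length $\asymp h$ and endpoints $t_0,\dots,t_r$. Put $\bar s=s(1)/r$ and $v_i=s(t_i)-i\bar s$, so that $v_0=v_r=0$. Write $\nabla v_i=v_i-v_{i-1}$ and $\mathcal E(v)=\sum_i(\nabla v_i)^2$. By (S.5),
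$$\kappa_A=\sum_i(\bar s+\nabla v_i)^3+O(h^3)=r\bar s^3+\sum_i(\nabla v_i)^2(3\bar s+\nabla v_i)+O(h^3).$$
Here $3\bar s+\nabla v_i\ge2\bar s$. Let $A_r$ be obtained by rounding the points $s^{-1}(i\bar s)$ to the lattice. The same formula gives $\kappa_{A_r}\le r\bar s^3+C/m^2+Ch^3$. Since $m\ge n^{1/3}$,
$$n\kappa_A\ge n\kappa_{A_r}+cnh\,\mathcal E(v)-Cn^{1/3}.$$

Replacing both partitions of a grid in this way preserves its penalty and degrees of freedom. By Lemma 3.1, the resulting value of $D$ is at most $\max_{\mathcal R}D=\Phi(0)$. It therefore suffices to show, for each axis,
$$\mathbb E\max_A\big[2\sqrt n\,\xi_1(\psi_A)-cnh\,\mathcal E(v)\big]\le Cn^{1/3}\log n,\tag{S.11}$$
where $A$ ranges over the partitions occurring in $\mathcal R$.

*Step 2: increments.* Let $A,A'$ both have $r$ bins of length $\asymp h$, not necessarily on the lattice. The set of points whose bin indices differ has length at most $\sum_i|t_i-t_i'|$. Bins with equal index satisfy $\sum_i|I_i\triangle I_i'|\le2\sum_i|t_i-t_i'|$. On $I\cap J$ we have $|\psi_A-\psi_{A'}|\le C|I\triangle J|\le Ch$. These bounds give
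$$n\int(\psi_A-\psi_{A'})^2f\le Cnh^2\,\|v-v'\|_1.\tag{S.12}$$

*Step 3: successive approximations.* Let $\rho=n^{-1/3}$, $q=\lceil\log_2r\rceil$ and $L_j=r/2^j$. The sets
$$\mathcal I_j=\{\lfloor iL_j\rfloor:0\le i\le2^j\},\qquad0\le j\le q,$$
are nested and have gaps $\asymp L_j$. Let $v^j$ be the linear interpolation of $v$ from $\mathcal I_j$, so that $v^0=0$ and $v^q=v$.

The increments of $v^j$ are block averages of those of $v$. The differences $v^j-v^{j-1}$ are therefore orthogonal for $\mathcal E$. Define $x_j\ge0$ by $\mathcal E(v^j-v^{j-1})=r\rho^2x_j^2$. Then
$$nh\,\mathcal E(v)\asymp n^{1/3}\sum_jx_j^2.\tag{S.13}$$
The difference $v^j-v^{j-1}$ consists of at most $2^{j-1}$ disjoint tents of width $\asymp L_j$. By Cauchy–Schwarz, their absolute heights sum to at most $Cr\rho x_j$.

Let $\tilde v^j$ interpolate the values of $v$ on $\mathcal I_j$ after rounding them to the nearest multiples of $L_j\rho$. Let $A^j$ have endpoints $s^{-1}(i\bar s+\tilde v_i^j)$. Rounding changes increments by $O(\rho)=o(h)$, so the bins of $A^j$ have length $\asymp h$. Moreover,
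$$\|\tilde v^j-\tilde v^{j-1}\|_1\le CL_jr\rho\,(1+x_j).$$
By (S.12), the Gaussian variable $H_j=2\sqrt n\,\xi_1(\psi_{A^j}-\psi_{A^{j-1}})$ has variance
$$\sigma_j^2\le Cn^{2/3}2^{-j}(1+x_j).$$

*Step 4: encoding the approximations.* Given $r$ and $\tilde v^{j-1}$, the vector $\tilde v^j$ is determined by the integers
$$z_{ji}=\frac{\tilde v_i^j}{L_j\rho}-\Big\lfloor\frac{\tilde v_i^{j-1}}{L_j\rho}\Big\rfloor,\qquad i\in\mathcal I_j.$$
The bound on the tent heights gives $\sum_i(1+|z_{ji}|)\le C2^j(1+x_j)$. Put
$$\mathrm{len}_j=\sum_{j'\le j}\sum_{i\in\mathcal I_{j'}}(1+|z_{j'i}|).$$
Since $\sum_{z\in\mathbb Z}e^{-1-|z|}<1$, for each $r$ the weights $e^{-\mathrm{len}_j}$ sum to at most one over all integer strings up to level $j$.

Let $\theta_j=2^jn^{-1/3}$ and
$$\Xi_j=\log\Big(1+\sum\exp\big(\theta_jH_j-\tfrac12\theta_j^2\sigma_j^2-\mathrm{len}_j\big)\Big),$$
where the sum runs over all $r$ and all strings up to level $j$ that occur. There are $O(k)$ values of $r$, so Jensen's inequality gives $\mathbb E\,\Xi_j\le\log n$. Simultaneously for every $A$,
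$$H_j\le\frac{\theta_j\sigma_j^2}2+\frac{\mathrm{len}_j+\Xi_j}{\theta_j}\le Cn^{1/3}\sum_{j'\le j}2^{j'-j}(1+x_{j'})+n^{1/3}2^{-j}\,\Xi_j.$$
Sum over $j$, apply (S.13), and note that $C(1+x)-cx^2$ is bounded above. This yields
$$\mathbb E\max_A\Big[\sum_{j=1}^qH_j-cnh\,\mathcal E(v)\Big]\le Cn^{1/3}\log n.$$

*Step 5: the end terms.* The partition $A^0$ depends only on $r$, and $\sqrt n\,\xi_1(\psi_{A^0})$ has variance $O(nh^2)$. Its expected maximum is therefore $O(k\log n)$.

Since $\|v-\tilde v^q\|_1\le Cr\rho$, (S.12) shows that $\sqrt n\,\xi_1(\psi_A-\psi_{A^q})$ has variance $O(n^{2/3}/k)$. Its expected maximum over $e^{Ck\log n}$ partitions is $O(n^{1/3}\sqrt{\log n})$. Adding these contributions proves (S.11). ∎

### S.2.7 Proof of Theorems 5.1 and 5.2

Let $1/4<\gamma<1/2$. By Lemmas 3.1 and 3.2, w.h.p. $\hat a\in\mathcal R$ and
$$(D+W+T)_{\hat a}\ge M(1)-Ck\log^2n.$$
We also have $(D+W)_{\hat a}\le M(0)$ and $(D+W+2T)_{\hat a}\le M(2)$. Subtracting, and using Lemma 3.2 once more, gives
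$$M(1)-M(0)-Ck\log^2n\le\frac{\hat G-\hat\nu}2\le M(2)-M(1)+Ck\log^2n.\tag{S.14}$$

For $\tau\le2$, the Gaussian Poincaré inequality yields
$$\mathrm{Var}\,M(\tau)\le\max_{\mathcal R}\mathrm{Var}\,W_a+4\,\mathbb E\max_{\mathcal R}|Q_ag|^2\le Ck^2\log n.$$
Here we used $|\psi_A|,|\psi_B|\le Ch$ and $\mathbb Ee^{|Q_ag|^2/4}\le e^{\nu_a/2}$. By Chebyshev's inequality, (S.14) remains true w.h.p. with each $M(\tau)$ replaced by its mean.

Since $k\log^2n=o(\mu)$, Lemmas 4.2 and 4.3 give $\hat G-\hat\nu\ge c\mu$. For fixed $\alpha$, the critical value is $\hat\nu+O(\sqrt{\hat\nu})=\hat\nu+O(k)$. This proves Theorem 5.1. Lemmas 4.2 and 4.4 give the upper bound of Theorem 5.2(i).

Now assume (M) and $\gamma<1/4$. The proof of (P1) remains valid. Splitting a bin that contains at least two lattice cells gives $\Delta\ge cn/m^3$, while the penalty increases by at most $Cm\log n=o(n/m^3)$. Hence w.h.p. $\hat a$ is the full lattice grid.

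For that fixed grid, Lemma 3.2(i) with $w=1/m$ shows that w.h.p. $G$ differs from a $\chi^2_{(m-1)^2}$ variable by $O(m^3n^{-1/2}\log^{5/2}n)=o(m)$. This variable is asymptotically normal with standard deviation $\asymp m$, so the rejection probability tends to $\alpha$. ∎

### S.2.8 Proof of Corollary 5.3

Condition on the $Z_i$. W.h.p. every stratum has size $n_z\asymp n$, and the strata are independent samples from product densities. Up to a term that does not depend on the grid, the log-likelihood is a sum over strata, as are $G$ and $\nu$.

Define $D+\mathrm{pen}$, $W$, $V$ and $T$ as the corresponding sums, and $Q_a$ as the direct sum. Use the same interval $U$ in all strata, chosen so that the density of $X$ in the first stratum has non-zero derivative on it. Require the oscillation bound of regularity in every stratum.

In Lemma 3.1, (P1) holds with $\Delta$ summed over strata, and (P2) holds by summation. In (P3) there are $2s$ independent multinomials instead of two. The number of partitions in the union bound is unchanged, so only the constant $C$ changes. Step 1 applies to each stratum's density, Step 2 is unchanged, and the penalty saved in Step 3 is at least as large as before.

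Lemma 3.2 and the first part of Lemma 4.1 hold in each stratum and can be summed. For the latter, note that its proof only needs bins meeting $U$ to have length $O(h)$. The proof of the lower bound in Lemma 4.2 is unchanged.

In Lemma 4.3, reveal noise from the first stratum only. The noise of the other strata on $U$ is independent of the signs and contributes zero in expectation. The bound on the deterministic term holds in every stratum. The argument of S.2.7 now gives the claim. ∎
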